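# Causal Effect Identification under Networked Interference without a Known Proxy Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Main, spillover and total effects on a network are hard to identify when the confounders are seen only through noisy proxies. Chen et al. identify them when the proxy is an injective function of the confounder plus noise with a fixed law, and the confounder follows an exponential family given the neighbors' proxies. We show that the network can reveal the proxy mechanism itself. We require only that the mechanism be complete. It may be unknown, non-additive or discrete, and the latent space may be any standard Borel space. Our main condition is that distinct latent values leave distinct *signatures* on a unit's surroundings, through either its ties or its neighbors' treatments. Under any of three conditions on how neighbors are sampled, this identifies the proxy mechanism and all average and individual effects. A separate argument covers Markov confounders on fixed networks with cycles. We also prove two converses. In sparse latent-position networks, the signature condition is necessary as well as sufficient. For a confounder with $k\ge3$ values, $k$ conditionally independent neighbors suffice and $k-1$ do not.

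## I. Introduction

A treatment given to one member of a network often changes the outcomes of others. When a farmer adopts a pest-resistant seed, for example, yields may rise on the adjacent farms as well. One therefore distinguishes the *main effect* of a unit's own treatment, the *spillover effect* of its neighbors' treatments, and the *total effect* of both [2]. All three are biased by an unmeasured variable, such as soil quality, that drives both adoption and yield.

Chen, Cai, Qiao, Yan and Hernández-Lobato [1] address this problem with a proxy $X$ for the latent confounder $U$. They split $U$ into a part $U^i$ that acts on the unit, a part $U^n$ that acts on its neighbors, and a part $U^c$ that acts on both. Their model is

$$X=f(U)+\epsilon,\qquad p(u\mid x_{\mathcal N})\propto \mathcal Q(u)\exp\{\boldsymbol\tau(u)^\top\boldsymbol\lambda(x_{\mathcal N})\},\tag{1}$$

where $x_{\mathcal N}$ collects the neighbors' proxies. They assume that $f$ is smooth and injective, that the characteristic function of $\epsilon$ is nonzero almost everywhere, and that $\boldsymbol\lambda$ varies sufficiently. From these conditions they recover $U$ and then the effects.

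As in the work on which it builds [3], [4], the law of $\epsilon$ is held fixed. This is a serious restriction. A satellite index of soil quality has errors of unknown size and shape, and these may depend on the soil. The size of the error determines how much confounding remains after adjustment for the proxy.

We remove this restriction. Our starting point is that a unit's neighbors are repeated measurements of its confounder, because the confounder affects who they are and how they behave. A few neighbors cannot reveal one unit's value. Across the population, however, they can reveal how the proxy depends on that value. Our contributions are the following.

- We identify an unknown proxy mechanism without additivity, smoothness, an exponential family or a known latent dimension (Theorems 1 and 2).
- We deduce that all networked effects are identified (Theorem 3). This covers networks without homophily, where the variability condition of [1] fails.
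- We give necessary and sufficient conditions in sparse networks (Theorem 4), and the exact number of neighbors needed for a finite-valued confounder (Theorems 1 and 5).

The price is a condition on the network that the hypotheses of [1] do not imply. Theorem 5 shows that some such condition is needed.

## II. Related Works

**Causal Inference with Proxies.** One proxy suffices when its error mechanism is known [5]. Vollmer, Pfister and Weichwald [6] prove this for every known complete mechanism. An unknown mechanism can be handled by restricting the outcome [7], by using two proxies [8], or by using three conditionally independent views [10], [11]. Egami and Tchetgen Tchetgen [9] bring the two-proxy approach to networks. In our problem the confounder includes both $U$ and the neighbors' values $U_{\mathcal N}$. In a Markov field, the proxies of more distant units are independent of $U$ given $U_{\mathcal N}$, so they are generally not complete for this pair. *In contrast,* we first identify the mechanism at a single unit and then invert it on the whole neighborhood.

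**Identifiable Representations with Unknown Noise.** Gassiat, Le Corff and Lehéricy [12] and Hälvä et al. [13] remove unknown additive noise from dependent signals. They require light-tailed signals with no Gaussian component. *In contrast,* we allow non-additive mechanisms, arbitrary tails and Gaussian confounders.

**Networks as Measurements.** Ties have been used to control for latent traits by estimating latent positions [14], by matching linking behavior [15], and by exploiting homophily [16]. *In contrast,* we estimate no individual's trait, allow bounded expected degrees, and can use neighbors' treatments when the ties are uninformative.

Several of our tools are classical. Theorem 1 uses the identifiability of Poisson mixtures [18], [19]. A Poisson process can also be thinned into conditionally independent views, which relates that case to [10], [11], although our direct proof needs no densities or normalization. The finite case uses the polynomial method familiar from latent class models and grouped samples [20], [21]. Theorem 2 uses bridge functions in the spirit of [8], [9], and its graph condition recalls the intransitive triads of [17].

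## III. Notation, Assumptions, Estimands

All spaces are standard Borel. We draw one unit at random from the population. Its confounder $U\in\mathcal U$ has law $\pi$, and it has a proxy $X$, a binary treatment $T$ and an outcome $Y$. The exposure $Z$ is the fraction of its neighbors that are treated, with $Z=0$ for an isolated unit. The potential outcomes $Y(t,z)$ are integrable.

Write $\mathbf U=(U,U_{\mathcal N})$ and $\mathbf X=(X,X_{\mathcal N})$, with the neighbors in random order. Both vectors record the degree. The law of each neighbor's confounder is taken to be absolutely continuous with respect to $\pi$, which is automatic in a finite population.

The **targets** are

$$\psi(t,z)=\mathbb E[Y(t,z)],\qquad \mu(t,z,\mathbf x)=\mathbb E[Y(t,z)\mid \mathbf X=\mathbf x],$$

among units whose degree makes $z$ attainable. The average and individual main, spillover and total effects of [1] are differences of these functions.

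**Assumption 1 (Consistency and Neighborhood Interference).** $Y=Y(T,Z)$.

**Assumption 2 (Overlap).** $\mathbb P(T=t,Z=z\mid\mathbf U)>0$ almost surely for every attainable $(t,z)$.

**Assumption 3 (Latent Unconfoundedness).** $Y(t,z)\perp(T,Z)\mid\mathbf U$.

These follow [1], except that we condition on all of $\mathbf U$. The division into three roles therefore need not be known.

**Assumption 4 (Complete Proxies).** Given the network and all confounders, treatments and potential outcomes, the proxies are independent, with $X_j\sim K(\cdot\mid U_j)$. The kernel $K$ is *complete*: if $b\in L^1(\pi)$ and $\int K(\cdot\mid u)b(u)\,\pi(du)=0$, then $b=0$.

The mechanism in (1) is complete. Indeed, Fourier transformation shows that the image of the measure $b\pi$ under $f$ is zero, and $f$ is injective. Other complete mechanisms include Poisson counts with mean $U$ and full-rank misclassification matrices.

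Completeness passes to neighborhoods.

**Lemma 1.** *Let $K$ be complete. Let $\nu$ be a finite signed or complex measure on $\mathcal U^m$ such that every marginal of $|\nu|$ is absolutely continuous with respect to $\pi$. If $\int\prod_l K(A_l\mid u_l)\,d\nu=0$ for all measurable $A_1,\dots,A_m$, then $\nu=0$.*

*Proof.* Fix $A_2,\dots,A_m$. The measure $S\mapsto\int 1_S(u_1)\prod_{l\ge2}K(A_l\mid u_l)\,d\nu$ is absolutely continuous with respect to $\pi$ and is annihilated by $K$. Hence it is zero. Repeating the argument in each coordinate shows that $\nu$ vanishes on rectangles. ∎

Suppose that two additive models as in (1) share their noise law. Taking $f(U)$ as the confounder gives them the same $K$, which is complete for every $\pi$. Lemma 1 then equates their laws of $(\mathbf U,T,Z,Y)$, and hence their effects. This is the argument of [5], [6] applied to a neighborhood. So with a fixed noise law, the effects are identified on every network, with no exponential family and no variability condition. The remaining problem is an unknown $K$.

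A **rival** is a second model that satisfies Assumptions 1–4 and gives the same law to the observed data. We mark its components with tildes. Its latent space may differ from $\mathcal U$.

**Definition 1 (Recovery).** A measurable map $h:\tilde{\mathcal U}\to\mathcal U$ *recovers* $U$ from a rival if there are laws $\pi^*$ equivalent to $\pi$ and $\tilde\pi^*$ equivalent to $\tilde\pi$ such that

$$(h(\tilde U),X)\text{ under }\tilde\pi^*\otimes\tilde K\quad\overset{d}{=}\quad(U,X)\text{ under }\pi^*\otimes K.\tag{2}$$

The starred laws allow the mechanism to be learned on a subpopulation, such as the units of high degree.

## IV. Network Signatures Enable Networked Effect Identification

We first recover the confounder from its signature (Theorem 1), and then from a Markov property (Theorem 2). Either form of recovery yields the effects (Theorem 3).

Attach to each unit a finite list of *branches* $B_1,\dots,B_D$. These are computed by a fixed rule from the network, the treatments and the *other* units' proxies. A branch may be one neighbor's proxy, as in [1]. It may also include that neighbor's treatment, or describe a whole circle of mutual friends. By Assumption 4, $X$ is independent of the branches given $U$.

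**Assumption 5 (Branch Sampling).** There is a measurable map $c$ from $\mathcal U$ to the finite measures on the branch space, called the *signature*, for which one of the following holds.

- **(P) Poisson branches.** Given $U$, the branches form a Poisson process with intensity $c(U)$.
- **(H) Hubs.** The count $D$ is unbounded. As $r\to\infty$, the law of $U$ given $D\ge r$ converges in total variation to a law equivalent to $\pi$. For every measurable $A$, the difference $D^{-1}\#\{l:B_l\in A\}-c(U)(A)$ tends to zero in probability given $D\ge r$.
- **(F$_k$) Finitely many branches.** $\mathbb P(D\ge k\mid U)>0$ almost surely. Given $U$ and $D\ge k$, the branches $B_1,\dots,B_k$ are independent with law $c(U)$.

**Definition 2 (Separation).** The model is *separated* if $c$ is injective outside a $\pi$-null set. In case (F$_k$) we also require that $U$ take at most $k$ values.

**Theorem 1.** *Suppose that Assumptions 4 and 5 hold and that the model is separated. Consider any rival that satisfies the same case of Assumption 5.*

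*(a) Some map $h$ recovers $U$ from the rival.*

*(b) If the rival is also separated, then $h$ can be chosen as a bijection between sets of full measure, with $\tilde K(\cdot\mid\tilde u)=K(\cdot\mid h(\tilde u))$.*

*(c) If, in addition, both mechanisms are additive, then $\tilde\epsilon\overset d=\epsilon+v$ and $\tilde f=f\circ h-v$ almost everywhere, for a constant vector $v$.*

Appendix A contains the proof.

**Discussion of the assumptions.** Case (P) holds in the sparse networks of Section V. Case (H) requires no independence between branches and no model of tie formation. Case (F$_k$) allows bounded degrees.

Separation asks only that signatures be distinct, which is much weaker than asking one branch to be complete for $U$. Under (P) or (H), a binary branch can separate a continuous confounder. In these two cases the proof does not use completeness of $K$ either. Appendix A also extends the result to ties that depend on hidden traits which the proxy does not measure.

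The next result connects separation with the conditions of [1]. Their condition (3) makes $\boldsymbol\tau$ injective. Their condition (4), read at points in the support of $\boldsymbol\lambda(X_{\mathcal N})$, says that this vector is not concentrated on an affine hyperplane.

**Corollary 1.** *Suppose that (P) holds and that the branches determine $X_{\mathcal N}$ up to order. If the exponential family in (1) satisfies these two conditions, then the model is separated.*

Hence, under (P), the hypotheses of [1] already determine the noise law up to a shift. Conclusions drawn there for a fixed noise law, such as element-wise recovery, carry over to an unknown one.

We next turn to dependent confounders on a fixed network with cycles. Here the neighbors need not be conditionally independent given $U$. For units $a$ and $b$ with a common neighbor $j$, put

$$I_a=(\{a\}\cup\mathcal N_a)\setminus\{j\},\qquad I_b=(\{b\}\cup\mathcal N_b)\setminus\{j\}.$$

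**Assumption 6 (Markov Confounders).** The network is fixed and finite, and each $U_i$ is independent of the other confounders given $U_{\mathcal N_i}$. Two non-adjacent units $a,b$ have exactly one common neighbor $j$, and the law of $U_j$ is equivalent to $\pi$. A bounded function of $U_{\mathcal N_b}$ with zero conditional mean given $U_{I_b}$ vanishes almost surely.

**Theorem 2.** *Suppose that Assumptions 4 and 6 hold. Let $\mathcal F$ be a countable family of bounded measurable complex functions on $\mathcal U$ that contains $1$, separates points, and is closed under products and conjugation. Suppose that for each $\phi\in\mathcal F$ there are bounded functions $g_\phi$ and $G_\phi$ with*

$$\mathbb E[g_\phi(X_j)\mid U_j]=\mathbb E[G_\phi(X_{I_a})\mid U_{\mathcal N_a}]=\phi(U_j).\tag{3}$$

*Then $U$ can be recovered from every rival that satisfies Assumption 6 at the same units.*

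*On any network with such units $a,j,b$, the remaining hypotheses hold in each of the following cases.*

*(i) $U$ is finite-valued, $K$ is complete, and the confounders form a positive pairwise Markov field whose interaction matrices on the edges $aj$ and $bj$ are invertible.*

*(ii) The confounders form a nondegenerate Gaussian Markov field whose precision blocks on $aj$ and $bj$ are invertible. The proxy is $X=LU+\epsilon$, where $L$ is an injective matrix and the characteristic function of $\epsilon$ has no zeros.*

Appendix B contains the proof.

One suitable pair anywhere in the network is enough, and square and triangular lattices both contain such pairs. The proof uses the Markov property of the true model at $a$ and that of the rival at $b$. This replaces the three conditionally independent views of earlier work.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and that $h$ recovers $U$ from a rival, as in Theorem 1 or 2. Then, with $h$ applied to each unit,*

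$$(h(\tilde{\mathbf U}),\mathbf X,T,Z,Y)\overset d=(\mathbf U,\mathbf X,T,Z,Y).$$

*Moreover $\tilde\psi=\psi$, and $\tilde\mu=\mu$ almost everywhere. Their common values are*

$$\mu(t,z,\mathbf X)=\mathbb E[m(t,z,\mathbf U)\mid\mathbf X],\qquad\psi(t,z)=\mathbb E[m(t,z,\mathbf U)],\tag{4}$$

*where $m(t,z,\mathbf u)=\mathbb E[Y\mid\mathbf U=\mathbf u,T=t,Z=z]$.*

Appendix C contains the proof.

Thus all six effects in [1] are identified, with no model for the outcome. The individual effects are identified at every degree that occurs, including isolated units. The rival need not be separated, so extra latent coordinates cannot change the answer.

## V. Separation Is Necessary for Networked Effect Identification

Consider the sparse latent-position model [22]. The confounders $U_1,\dots,U_n$ are independent with law $\pi$. Each pair is tied independently with probability $W(U_i,U_j)/n$, where $W\ge0$ is symmetric, measurable and bounded, and $n\ge\sup W$. Given the confounders and ties, each unit independently draws

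- a proxy from a complete kernel $K(\cdot\mid U_i)$;
- a treatment with propensity $e(U_i,U_{\mathcal N_i})\in[\delta,1-\delta]$, for some $\delta>0$;
- potential outcomes from a kernel $Q(\cdot\mid U_i,U_{\mathcal N_i})$.

The three draws are independent, and $e$ and $Q$ are symmetric in the neighbors.

As $n\to\infty$, the surroundings of a unit converge to a random tree. In this tree the children of a unit with confounder $u$ form a Poisson process with intensity $W(u,v)\pi(dv)$, whose law we denote by $P_u$. We take this limit as the population. A single large network reveals its observed law (Appendix D). We call the effects *identified* if all models of this form with the same observed law agree on them.

Let the branch at neighbor $j$ consist of $T_j$, $X_j$ and the proxies of $j$'s other neighbors. Given $U$, these are independent marks of a Poisson process, so (P) holds.

Call $U$ *non-redundant* if, outside a null set, two values $u,u'$ coincide whenever $c(u)=c(u')$ and $e(u,\cdot)=e(u',\cdot)$ holds $P_u$-almost everywhere. By part (a) below, this says that every latent distinction affects a tie or somebody's treatment.

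**Theorem 4.** *In the sparse model, the following hold.*

*(a) $c(u)=c(u')$ if and only if $W(u,\cdot)=W(u',\cdot)$ almost everywhere and*

$$e(v,\eta\cup\{u\})=e(v,\eta\cup\{u'\})$$

*for almost every $(v,\eta)$ under $W(u,v)\pi(dv)P_v(d\eta)$. The unions are of multisets.*

*(b) Fix $(\pi,W,K,e)$ with $U$ non-redundant. The effects are identified for every $Q$ if and only if the model is separated.*

*(c) Fix $(\pi,W,K)$. The effects are identified for every $(e,Q)$ if and only if $u\mapsto W(u,\cdot)\in L^1(\pi)$ is injective outside a null set.*

*When the condition in (b) or (c) fails, there are two models with different average main effects whose entire datasets have the same law for every $n$.*

Appendix D contains the proof.

Theorem 4 shows that the three roles in [1] behave differently. The components $U^c$ and $U^n$ can reveal themselves through the neighbors' treatments. The component $U^i$ can enter the signature only through ties.

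For example, let $W$ be a positive constant, so that the network is an Erdős–Rényi graph independent of the confounders. Let $U\in[0,1]$, and let $e$ be the logistic function of $\alpha u+\beta\bar u_{\mathcal N}$, where $\bar u_{\mathcal N}$ is the neighbors' mean (zero if there are none) and $\beta\ne0$. Then $X_{\mathcal N}$ is independent of $U$, so the variability condition of [1] fails. Yet the model is separated by part (a). The effects are therefore identified for every unknown complete $K$ and every outcome mechanism.

Finally, the number of branches in (F$_k$) cannot be reduced.

**Theorem 5.** *For every $k\ge3$, there are two models on a star with $k-1$ leaves that satisfy Assumptions 1–4, have the same observed law, and have different average main effects. In both, $U$ takes $k$ values. In both, given $U$ and the degree, the neighbors' proxies are independent with a law $c(U)$, and $c$ is injective.*

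Appendix E contains the proof.

Thus informative neighbors alone do not identify the effects when the mechanism is unknown, and no fixed number of branches works for all confounders.

## VI. Conclusion

Networked effects can be identified from one proxy per unit without knowing how that proxy was generated. The missing information comes from ties, from neighbors' treatments, or from Markov dependence among the confounders. Our conditions are exact for sparse latent-position networks and for the number of branches in the finite case. For general fixed networks, Theorem 2 gives only a sufficient condition. We have not studied estimators or their rates.

## Appendix A: Proofs of Theorem 1 and Corollary 1

We use the Lusin–Souslin theorem [23, Section 15.A]: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image.

**Cases (P) and (H).** Put $C=c(U)$. Let $\pi^*=\pi$ in case (P), and let $\pi^*$ be the limiting law in case (H). We show that the observed law determines the law of $(C,X)$ under $\pi^*\otimes K$. Fix a set $A$ of proxy values and sets $A_1,\dots,A_m$ of branch values.

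In case (P), take $s_l\ge0$ with $\sum_l s_l\le1$, and put $g=\sum_l s_l1_{A_l}$. The generating functional of a Poisson process gives

$$\mathbb E\Big[1_A(X)\prod_{i\le D}(1-g(B_i))\Big]=\mathbb E\Big[1_A(X)\exp\Big\{-\sum_l s_lC(A_l)\Big\}\Big].$$

The left side is observed. The right side is the Laplace transform of a finite measure on $[0,\infty)^m$, and it is known on an open set. By analyticity and uniqueness of Laplace transforms, that measure is determined.

In case (H), let $\hat C$ be the empirical distribution of the branches. For bounded Lipschitz $\phi$,

$$\mathbb E\big[1_A(X)\,\phi\big((\hat C(A_l))_l\big)\mid D\ge r\big]\longrightarrow\int K(A\mid u)\,\phi\big((c(u)(A_l))_l\big)\,\pi^*(du).$$

Indeed, replacing $\hat C$ by $C$ changes the left side by $o(1)$. The limit then follows from $X\perp D\mid U$ and convergence in total variation.

Evaluations generate the σ-field on measures, so the claim holds in both cases. Thus $(c(U),X)$ and $(\tilde c(\tilde U),X)$ have the same starred law. By separation and Lusin–Souslin, $h=c^{-1}\circ\tilde c$ is defined almost everywhere and satisfies (2).

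**Case (F$_k$).** Let $\pi^*$ be the law of $U$ given $D\ge k$. Choose a bounded function $g$ such that $\theta(u)=\int g\,dc(u)$ is injective on the values of $U$. This is possible because the unsuitable functions form a finite union of proper subspaces. If the rival is separated, choose $g$ so that $\tilde\theta=\int g\,d\tilde c$ is injective too.

For $0\le r\le k$, the observed quantity $\mathbb E[1_A(X)\prod_{l\le r}g(B_l)\mid D\ge k]$ equals $\int\theta^rK(A\mid\cdot)\,d\pi^*$. Hence every polynomial $q$ of degree at most $k$ satisfies

$$\int q(\theta)K(A\mid\cdot)\,d\pi^*=\int q(\tilde\theta)\tilde K(A\mid\cdot)\,d\tilde\pi^*.\tag{5}$$

For $q(x)=\prod_u(x-\theta(u))$, the left side is zero. Completeness of $\tilde K$ gives $q(\tilde\theta)=0$ almost everywhere, so $h=\theta^{-1}\circ\tilde\theta$ is defined. Taking for $q$ the Lagrange polynomials at the points $\theta(u)$ turns (5) into (2). This proves (a).

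**Parts (b) and (c).** If the rival is separated, the map $h$ just constructed is injective on a set of full measure, and its image has full measure. Conditioning in (2) gives (b).

For additive mechanisms, (b) says that $\tilde\epsilon\overset d=\epsilon+f(h(\tilde u))-\tilde f(\tilde u)$ for almost every $\tilde u$. No probability law is invariant under a nonzero translation, so the shift is constant. ∎

**Proof of Corollary 1.** Let $\mathcal C(x_{\mathcal N})$ be the normalizing constant in (1). For almost every $u$, Bayes' rule shows that the law of $X_{\mathcal N}$ given $U=u$ has density proportional to $\exp\{\boldsymbol\tau(u)^\top\boldsymbol\lambda\}/\mathcal C$ with respect to its marginal law. Under (P), this conditional law is determined by $c(u)$.

So $c(u)=c(u')$ makes $(\boldsymbol\tau(u)-\boldsymbol\tau(u'))^\top\boldsymbol\lambda(X_{\mathcal N})$ almost surely constant. It follows that $\boldsymbol\tau(u)=\boldsymbol\tau(u')$, and hence $u=u'$. ∎

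**Further hidden traits.** Suppose that, in both models, (P) or (H) holds with $(U,V)$ in place of $U$. Suppose also that $X$ is independent of $V$ and the branches given $U$, and that $U$ is a function of $C=c(U,V)$.

The argument above determines the starred law of $(C,X)$. Since $\mathbb P(X\in\cdot\mid C)=K(\cdot\mid U)$, it also determines the starred law of $(K(\cdot\mid U),X)$. For each Borel set $S$, the function $1_S-\mathbb E[1_S(U)\mid K(\cdot\mid U)]$ is annihilated by $K$ and therefore vanishes. Applying this to a countable separating family shows that $u\mapsto K(\cdot\mid u)$ is injective outside a null set. Using this map in place of $c$ gives recovery again.

## Appendix B: Proof of Theorem 2

We may take $g_1=1$. Replacing $g_\phi$ by $(g_\phi+\overline{g_{\bar\phi}})/2$, we may also assume $g_{\bar\phi}=\overline{g_\phi}$. By the graph condition, the sets $I_a$, $\{j\}$ and $I_b$ are disjoint.

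**Step 1: an observable identity.** By Assumption 4, the Markov property at $a$, and (3),

$$\mathbb E\big[G_\phi(X_{I_a})\mid (U_i)_{i\ne a},X_j,X_{I_b}\big]=\phi(U_j).\tag{6}$$

For $\phi,\chi\in\mathcal F$, define

$$\Delta=G_\phi(X_{I_a})\,g_\chi(X_j)-g_{\phi\chi}(X_j).$$

Both terms have conditional mean $\mathbb E[\phi(U_j)\chi(U_j)\mid X_{I_b}]$ given $X_{I_b}$. Hence $\mathbb E[\Delta\mid X_{I_b}]=0$. This is a statement about the observed law, so it also holds in the rival.

**Step 2: its meaning in the rival.** Lemma 1, applied to the measure $\tilde{\mathbb E}[\Delta;\tilde U_{I_b}\in\cdot\,]$, gives $\tilde{\mathbb E}[\Delta\mid\tilde U_{I_b}]=0$. Since $\Delta$ does not involve $X_b$, the rival's Markov property at $b$ gives

$$\tilde{\mathbb E}[\Delta\mid\tilde U_b,\tilde U_{\mathcal N_b}]=\tilde{\mathbb E}[\Delta\mid\tilde U_{\mathcal N_b}].$$

The right side therefore has zero conditional mean given $\tilde U_{I_b}$. By Assumption 6 it vanishes.

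Put $\Gamma_\phi(\tilde u)=\int g_\phi(x)\tilde K(dx\mid\tilde u)$. Since $j\in\mathcal N_b$, we have shown that

$$\tilde{\mathbb E}[G_\phi\mid\tilde U_{\mathcal N_b}]\;\Gamma_\chi(\tilde U_j)=\Gamma_{\phi\chi}(\tilde U_j).$$

Taking $\chi=1$ and substituting back yields, almost surely,

$$\tilde{\mathbb E}[G_\phi\mid\tilde U_{\mathcal N_b}]=\Gamma_\phi(\tilde U_j),\qquad\Gamma_\phi\Gamma_\chi=\Gamma_{\phi\chi}.\tag{7}$$

**Step 3: construction of $h$.** We have $\tilde{\mathbb E}\,\Gamma_\phi(\tilde U_j)=\mathbb E\,g_\phi(X_j)=\mathbb E\,\phi(U_j)$. By (7) and closure under conjugation, the families $(\Gamma_\phi(\tilde U_j))_\phi$ and $(\phi(U_j))_\phi$ have the same mixed moments. Each coordinate is bounded, so they have the same law.

The map $u\mapsto(\phi(u))_\phi$ is injective. Lusin–Souslin thus gives a measurable $h$ with $\Gamma_\phi=\phi\circ h$ almost everywhere, for all $\phi$. By (6) and (7),

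$$\mathbb E[\phi(U_j)1_A(X_j)]=\mathbb E[G_\phi1_A(X_j)]=\tilde{\mathbb E}[\phi(h(\tilde U_j))1_A(X_j)].$$

The family $\mathcal F$ is multiplicative and generates the Borel σ-field. The monotone class theorem now gives (2), with $\pi^*$ and $\tilde\pi^*$ the laws of $U_j$ and $\tilde U_j$.

**Case (i).** Fix the values of the neighbors of $a$ other than $j$. The matrix of conditional probabilities of $U_a$ given $U_j$ is the interaction matrix multiplied on both sides by positive diagonal matrices, so it is invertible. Every function of $U_j$ is therefore the conditional mean, given $U_{\mathcal N_a}$, of some function of $U_{I_a}$.

The laws $K(\cdot\mid u)$ are linearly independent. So every function of a set of confounders has a bounded unbiased estimator based on their proxies. This gives (3), with $\mathcal F$ the indicator functions. The same invertibility at $b$ gives the last condition of Assumption 6.

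**Case (ii).** Take $\mathcal F=\{\exp(\mathrm i\xi^\top u):\xi\text{ rational}\}$. A left inverse of $L$ turns each proxy into its confounder plus independent noise. Because the precision block on $aj$ is invertible, some affine function of $X_{I_a}$ equals $U_j$ plus noise independent of $U_{\mathcal N_a}$. Both noises have characteristic functions without zeros. Dividing complex exponentials by these characteristic functions gives (3).

Given the other neighbors of $b$, the conditional laws of $U_j$ given $U_b$ form a full Gaussian location family. Gaussian convolution is injective on bounded functions, which gives the last condition of Assumption 6. ∎

## Appendix C: Proof of Theorem 3

Let $R(\cdot\mid u)$ be the conditional law of $\tilde U$ given $h(\tilde U)=u$ under $\tilde\pi^*$. By (2), for $\pi$-almost every $u$,

$$R(h^{-1}\{u\}\mid u)=1,\qquad K(\cdot\mid u)=\int\tilde K(\cdot\mid\tilde u)\,R(d\tilde u\mid u).\tag{8}$$

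Write $O=(T,Z,Y)$. In the true model, construct $\mathbf U'$ by passing each entry of $\mathbf U$ independently through $R$. Each entry of $\mathbf U$ has a law absolutely continuous with respect to $\pi^*$. So (8) applies to each entry, and each entry of $\mathbf U'$ has a law absolutely continuous with respect to $\tilde\pi$. By construction,

$$h(\mathbf U')=\mathbf U,\qquad O\perp\mathbf U'\mid\mathbf U.$$

By (8), passing the entries of $\mathbf U'$ through $\tilde K$ produces the observed law of $(\mathbf X,O)$. So does passing the entries of $\tilde{\mathbf U}$ through $\tilde K$. Apply Lemma 1 to the difference, separately for each degree and each event concerning $O$. This gives

$$(\mathbf U',O)\overset d=(\tilde{\mathbf U},O).$$

Attaching the proxies and applying $h$ proves the first assertion. It also follows that the law of $O$ given $\tilde{\mathbf U}$ is the true conditional law of $O$ evaluated at $h(\tilde{\mathbf U})$. By overlap,

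$$\tilde m(t,z,\tilde{\mathbf U})=m(t,z,h(\tilde{\mathbf U}))\quad\text{almost surely.}\tag{9}$$

Assumptions 1–3 give $\mathbb E[Y(t,z)\mid\mathbf U]=m(t,z,\mathbf U)$, and Assumption 4 gives $Y(t,z)\perp\mathbf X\mid\mathbf U$. Hence (4) holds in each model. By (9) and the first assertion, the values in the two models agree. ∎

## Appendix D: Proof of Theorem 4

**The limiting population.** We include the standard argument, since $W$ is only measurable. Put $d(u)=\int W(u,v)\pi(dv)$. Fix $\ell\in\{1,2\}$ units as roots, a radius $r$, and a forest $H$ on these roots with $m$ vertices and depth at most $r$. Let $H^\circ$ be the set of its vertices of depth less than $r$.

Consider the event that the radius-$r$ neighborhood of the roots is a copy of $H$, labeled by a uniformly chosen isomorphism. On this event the confounders have the following density with respect to $\pi^{\otimes m}$:

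$$\frac{(n-\ell)!}{(n-m)!\,|\mathrm{Aut}\,H|}\prod_{ij\in H}\frac{W(u_i,u_j)}n\prod_{ij\notin H}\Big(1-\frac{W(u_i,u_j)}n\Big)\Big[\int\prod_{i\in H^\circ}\Big(1-\frac{W(u_i,v)}n\Big)\pi(dv)\Big]^{n-m}.$$

Since $H$ has $m-\ell$ edges, this tends to

$$|\mathrm{Aut}\,H|^{-1}\prod_{ij\in H}W(u_i,u_j)\prod_{i\in H^\circ}\exp\{-d(u_i)\},$$

which is the density for $\ell$ independent trees. Scheffé's lemma gives convergence in total variation. The data within radius $r-1$ are generated from these confounders. The case $\ell=2$ therefore shows that the network average of any bounded local statistic converges in probability to its population mean.

**Step 1: the signature.** Write $e_1=e$ and $e_0=1-e$. On branches with treatment $t$ and $m$ further neighbors, $c(u)$ is the image under $K^{\otimes(m+1)}$ of the measure with density

$$F_{m,t}(u;v,w)=W(u,v)\,\frac{\exp\{-d(v)\}}{m!}\prod_{l=1}^mW(v,w_l)\;e_t(v,\{u,w_1,\dots,w_m\}).$$

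By Lemma 1, $c(u)=c(u')$ exactly when all these densities agree almost everywhere. Summing over $t$ at $m=0$ isolates $W(u,\cdot)$. This proves (a). The "if" parts of (b) and (c) now follow from Theorems 1 and 3.

**Step 2: construction of a rival.** Suppose that $\kappa$ is a measurable map on $\mathcal U$ with the following two properties.

1. Both arguments of $W$, and the neighbor arguments of $e$, enter only through $\kappa$.
2. The function $e^\perp=e-\Pi e$ is not almost surely zero at $(U,U_{\mathcal N})$. Here $\Pi$ averages the unit's own confounder $u$ over $\pi(\cdot\mid\kappa(u))$.

Put $s=\delta/2$. Keep $\pi$ and $W$, and define

$$\tilde e=\Pi e+(1+s)e^\perp,\qquad\tilde K=\frac{K+s\,\Pi K}{1+s}=\Pi K+\frac{K-\Pi K}{1+s}.$$

Then $\tilde e\in[s,1-s]$, and $\tilde K$ is a probability kernel. It is also complete. If it annihilates $b$, then $K$ annihilates $b+s\Pi b$, so $b+s\Pi b=0$. Applying $\Pi$ gives $\Pi b=0$, and hence $b=0$.

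Set $Y(0,z)=0$ in both models. Let $Y(1,z)$ be Bernoulli with mean $s/e$ in the true model and with mean $s/\tilde e$ in the rival.

Condition on all ties and all values $\kappa(U_i)$. By property 1, the $U_i$ are then independent with laws $\pi(\cdot\mid\kappa(U_i))$, and the triples $(X_i,T_i,Y_i)$ are independent too. The conditional law of one triple is specified by

$$\mathbb P(X\in A)=\Pi K(A),\qquad\mathbb P(X\in A,T=1)=\Pi[K(A)e],\qquad\mathbb P(X\in A,T=Y=1)=s\,\Pi K(A).$$

Now $\Pi\tilde K=\Pi K$, and

$$\Pi[\tilde K\tilde e]=\Pi K\,\Pi e+\Pi[(K-\Pi K)e^\perp]=\Pi[Ke].$$

So the two datasets have the same law for every $n$, and hence also in the limit.

Define $J(\gamma)=s\,\mathbb E[1/(\Pi e+\gamma e^\perp)]$ for $0\le\gamma\le1+s$. The average main effect $\psi(1,0)-\psi(0,0)$ equals $J(1)$ in the true model and $J(1+s)$ in the rival. Property 2 makes $J$ strictly convex. Property 1 gives $U\perp U_{\mathcal N}\mid\kappa(U)$, so

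$$J'(0)=-s\,\mathbb E[e^\perp/(\Pi e)^2]=0.$$

Therefore $J(1+s)>J(1)$.

**Step 3: necessity in (b).** We take $\kappa=c$, and write $\Pi_u$ for averaging in the argument $u$. For each rectangle of proxy values, the mass that the image of $F_{m,t}(u;\cdot)$ assigns to it is a function of $c(u)$. It is therefore unchanged by $\Pi_u$. A countable generating family of rectangles and Lemma 1 give

$$F_{m,t}=\Pi_uF_{m,t}\quad\text{almost everywhere.}\tag{10}$$

Summing over $t$ at $m=0$ gives $W=\Pi_uW$. By symmetry, $W=\Pi_u\Pi_vW$ almost everywhere, and we use this version of $W$.

Next, (10) shows that $\prod_{l=0}^mW(v,w_l)\,e(v,\{w_0,\dots,w_m\})$ is unchanged by $\Pi_{w_0}$. By symmetry it is unchanged by every $\Pi_{w_l}$. The factors $W$ pass through these averages. We may thus replace $e$ by $\Pi_{w_0}\cdots\Pi_{w_m}e$, which almost surely changes no realized propensity. This establishes property 1.

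If property 2 failed, then $e(u,\cdot)=\Pi e(u,\cdot)$ would hold $P_u$-almost everywhere for almost every $u$. Equal signatures would then imply equal own propensities, and non-redundancy would give separation. So a model that is not separated has property 2, and Step 2 applies.

**Step 4: necessity in (c).** Let $\kappa(u)$ be the measure $W(u,\cdot)\pi$. Since $\int_SW(u,v)\pi(dv)$ is a function of $\kappa(u)$ for every $S$, we again have $W=\Pi_u\Pi_vW$ almost everywhere.

Suppose that $\kappa$ is not injective outside any null set. Then some set $S$ in a countable separating family has $1_S\ne\Pi1_S$ with positive probability. The propensity $e(u,\eta)=(1+1_S(u))/3$ has both properties, and Step 2 applies. ∎

## Appendix E: Proof of Theorem 5

Let $\pi$ be uniform on $k$ distinct points $\theta_1,\dots,\theta_k\in(-1/2,1/2)$ that sum to zero. Let $K$ be an invertible $k\times k$ stochastic matrix with positive entries. Give the center $0$ and the leaves $1,\dots,k-1$ the joint law

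$$\prod_{i=0}^{k-1}\pi(u_i)\prod_{l=1}^{k-1}(1+u_0u_l).$$

Because $\pi$ has mean zero, this is a probability law whose marginals all equal $\pi$. Given any unit's confounder $u$ and its degree, its neighbors' proxies are independent with law

$$c(u)=\sum_v\pi(v)(1+uv)K(\cdot\mid v).$$

This map is injective because $K$ is invertible.

Treat each leaf independently with probability $1/2$, and set its potential outcomes to zero. Treat the center with probability $e=1/2+\beta\bar U$, where $\bar U$ is the mean confounder of the leaves and $|\beta|\le1/4$. Give the center $Y(0,z)=0$, and let its $Y(1,z)$ be an independent Bernoulli draw with mean $1/(8e)$. The degree distinguishes the center from the leaves, and Assumptions 1–4 hold.

The center's pair $(T,Y)$ takes its three possible values with probabilities $1/8$, $e-1/8$ and $1-e$. Every observed configuration therefore has a probability of the form

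$$\sum_{u_0,\dots,u_{k-1}}q(u_0,\dots,u_{k-1})\prod_i\pi(u_i)K(x_i\mid u_i).\tag{11}$$

Here $q$ is a polynomial of degree at most $k-1$ in $u_0$, and of degree at most $2\le k-1$ in each other variable.

For $\gamma>1$, let $L_1,\dots,L_k$ be the Lagrange polynomials at the points $\gamma\theta_1,\dots,\gamma\theta_k$. Define a law $\tilde\pi$ and a kernel $\tilde K$ on these points by

$$\tilde\pi(\gamma\theta_i)\,\tilde K(x\mid\gamma\theta_i)=\sum_uL_i(u)\,\pi(u)K(x\mid u).$$

For $\gamma$ close to $1$, continuity shows that this matrix is positive and invertible. Interpolation gives

$$\sum_{\tilde u}\tilde u^{\,r}\,\tilde\pi(\tilde u)\tilde K(x\mid\tilde u)=\sum_uu^r\,\pi(u)K(x\mid u),\qquad0\le r\le k-1.\tag{12}$$

In particular, $\tilde\pi$ has mass one and mean zero. Build the rival from $(\tilde\pi,\tilde K)$ by the same formulas as the true model. By (11) and (12), the observed laws agree for every $\beta$.

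In each model, the average main effect is $(8k)^{-1}\mathbb E[(1/2+\beta\bar U)^{-1}]$. If the two values agreed for all $|\beta|\le1/4$, expansion in $\beta$ would give $\bar U$ the same moments, and hence the same law, in both models. But its largest value is $\max_i\theta_i>0$ in one model and $\gamma\max_i\theta_i$ in the other. So the effects differ for some $\beta$. ∎
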